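# Convexity of the Implicit Lagrangian for Monotone Linear Complementarity: Exponential Alternation and $\Sigma_2^p$-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and Solodov asked when their implicit Lagrangian, an unconstrained reformulation of the complementarity problem with a penalty parameter $\alpha>1$, is convex or pseudoconvex. Peng showed that for a strongly monotone affine mapping $Ax+q$ it is convex once $\alpha$ passes a threshold. We establish limits on how far this answer can be improved. For a strongly monotone affine mapping in $n\ge3$ variables, convexity can be lost and regained $2^{n-2}$ times as $\alpha$ increases, and no affine mapping allows more than $2^{O(n)}$ changes. For monotone affine mappings with rational data, deciding whether some $\alpha$ gives convexity is $\Sigma_2^p$-complete. For strongly monotone affine mappings, the infimum of such $\alpha$ is $\Sigma_2^p$-hard to approximate within any factor $2^{\mathrm{poly}(n)}$. For each fixed rational $\alpha>1$, deciding convexity is coNP-complete, even for symmetric positive definite matrices arbitrarily close to those covered by Peng's condition. The hardness statements also hold for pseudoconvexity and quasiconvexity. In contrast, we characterize the matrices that give pseudoconvexity for every $q$ by a test that takes polynomial time.

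## 1. Introduction

The subject of this paper is the linear complementarity problem, in which one seeks a point $x\in R^n$ with

$$F(x):=Ax+q\ge0,\qquad x\ge0,\qquad xF(x)=0. \tag{1.1}$$

Mangasarian and Solodov [12] associated with a general mapping $F$ the implicit Lagrangian

$$M(x,\alpha):=xF(x)+\frac1{2\alpha}\Big(\|(x-\alpha F(x))_+\|^2-\|x\|^2+\|(F(x)-\alpha x)_+\|^2-\|F(x)\|^2\Big). \tag{1.2}$$

For each $\alpha>1$ this function is nonnegative, and its zeros are the solutions of the complementarity problem. Their paper ends with two questions. The first concerns local minima, and led to the conditions on stationary points in [14, 10, 8]. The second [12, Question 5.2] asks for assumptions that make $M(\cdot,\alpha)$ convex or pseudoconvex.

The closest earlier work on the second question is that of Peng [13], who proved convexity for strongly monotone affine $F$ and all sufficiently large $\alpha$. In matrix form, the sufficient condition is that

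$$Q:=\alpha(A+A^T)-I-A^TA\ \text{ be positive semidefinite, that is, }\ \|A-\alpha I\|\le\sqrt{\alpha^2-1}. \tag{1.3}$$

For an individual problem this condition is not necessary. One might hope to sharpen it into a usable description of

$$C(F):=\{\alpha>1\mid M(\cdot,\alpha)\text{ is convex on }R^n\}. \tag{1.4}$$

One might also expect $C(F)$ to be a half-line whenever it is nonempty. That is so for the three penalty functions compared with $M$ in [12, Section 3], because for affine $F$ each is a fixed function plus $\alpha$ times a convex one.

We show that $C(F)$ can be far more complicated. For strongly monotone affine $F$ it can have more than $2^{n-2}$ connected components (Theorem 4.2). For monotone affine $F$, deciding whether it is nonempty is complete for $\Sigma_2^p$, the second level of the polynomial hierarchy (Theorem 4.4). Unless that hierarchy collapses, this question about one real parameter is therefore harder than deciding the solvability of an arbitrary linear complementarity problem, which lies in NP. For fixed rational $\alpha$, increasing the radius in (1.3) by any positive amount turns guaranteed convexity into a coNP-complete decision problem (Theorem 3.2).

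Hardness of recognizing convexity is known for other classes of functions, notably quartic polynomials [1]. Those results do not apply to (1.2), whose quadratic part and whose $2n$ switching hyperplanes all come from one monotone mapping. We know of no earlier hardness result for the convexity of (1.2).

Section 2 gives a convexity criterion and characterizes the matrices for which $M(\cdot,\alpha)$ is pseudoconvex for every $q$ (Theorem 2.3). Section 3 treats a fixed penalty parameter. Section 4 encodes the subset sums of a list of integers in $C(F)$ and derives the main results. Section 5 lists what remains open.

A word about our notation. Scalar products are written without a transpose, $\|\cdot\|$ is the 2-norm or its operator norm, and $x_+$ is the componentwise positive part of $x$. The $i$th row of $A$ is $A_i$, $I$ is the identity matrix, and $e$ is a vector of ones. Vector inequalities are componentwise. The mapping $Ax+q$ is monotone if $uAu\ge0$ for all $u$, and strongly monotone if $uAu>0$ for all $u\ne0$. A P-matrix is one whose principal minors are all positive. A differentiable function $f$ is pseudoconvex if $\nabla f(x)(y-x)\ge0$ implies $f(y)\ge f(x)$, and quasiconvex if its lower level sets are convex. Convexity implies pseudoconvexity, which implies quasiconvexity. We write $M_F$ when the mapping needs to be named, and put $(F\oplus G)(x,y):=(F(x),G(y))$. In complexity statements all data are rational and encoded in binary.

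## 2. Convexity Properties of $M(x,\alpha)$

Throughout, $F(x)=Ax+q$ and $\alpha>1$. Define the $2n$ affine *switching functions*

$$s_i(x):=x_i-\alpha F_i(x),\qquad t_i(x):=F_i(x)-\alpha x_i,$$

with gradients $g_i:=I_i-\alpha A_i$ and $h_i:=A_i-\alpha I_i$. Then

$$2\alpha M(x,\alpha)=\sum_{i=1}^n\Big(2\alpha x_iF_i(x)-x_i^2-F_i(x)^2+s_i(x)_+^2+t_i(x)_+^2\Big). \tag{2.1}$$

As in the proof of [12, Theorem 2.1], each index $i$ is in one of four cases at $x$. In Case $l$ the $i$th term of (2.1) equals $\varphi_l(x_i,F_i(x))$, as follows.

| Case | Signs | $\varphi_l(a,b)$ |
|---|---|---|
| 1 | $s_i\ge0,\ t_i\ge0$ | $\alpha^2a^2+\alpha^2b^2-2\alpha ab$ |
| 2 | $s_i\ge0,\ t_i<0$ | $(\alpha^2-1)b^2$ |
| 3 | $s_i<0,\ t_i\ge0$ | $(\alpha^2-1)a^2$ |
| 4 | $s_i<0,\ t_i<0$ | $2\alpha ab-a^2-b^2$ |

Only $\varphi_4$ takes negative values. Case 4 means $x_i/\alpha<F_i(x)<\alpha x_i$, which forces $x_i>0$ and $F_i(x)>0$. If index $i$ is in Case $l(i)$ at $x$, define the quadratic form

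$$H_x(u):=\sum_{i=1}^n\varphi_{l(i)}(u_i,A_iu)=uQu+\sum_{s_i(x)\ge0}(g_iu)^2+\sum_{t_i(x)\ge0}(h_iu)^2. \tag{2.2}$$

The first lemma is an instance of the familiar principle that a continuously differentiable function with convex pieces is convex (see [3]).

**2.1 Lemma** The following are equivalent:

(a) $M(\cdot,\alpha)$ is not convex.

(b) $H_x(u)<0$ for some $x$ and $u$.

(c) There is a set $T$ of switching functions, all negative at some common point, such that $Q+\sum_{\ell\notin T}\nabla\ell^T\nabla\ell$ is not positive semidefinite.

If every $H_x$ is positive definite, then $M(\cdot,\alpha)$ is strongly convex.

**Proof** The function $\tau\mapsto\alpha M(x+\tau u,\alpha)$ is continuously differentiable and piecewise quadratic. Its second derivative is $H_{x+\tau u}(u)$ for all but finitely many $\tau$. Hence (a) implies (b). The last assertion also follows, since there are only finitely many forms $H_x$.

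For small $\tau$, (2.1) gives

$$\alpha\big(M(x+\tau u,\alpha)+M(x-\tau u,\alpha)-2M(x,\alpha)\big)\le\tau^2H_x(u), \tag{2.3}$$

so (b) implies (a). Given (b), the switching functions that are negative at $x$ form a set $T$ as in (c). Given (c), at a point $x$ where all members of $T$ are negative, $H_x$ is bounded above by the form of the matrix in (c). This yields (b). □

The next observation, which goes back to Debreu and Koopmans [6], carries our lower bounds over to pseudoconvexity and quasiconvexity.

**2.2 Lemma** $C(F\oplus G)=C(F)\cap C(G)$. If $\alpha\notin C(F)$, then $M_{F\oplus F}(\cdot,\alpha)$ is not quasiconvex.

**Proof** The first claim holds because $M_{F\oplus G}((x,y),\alpha)=M_F(x,\alpha)+M_G(y,\alpha)$. If $H_x(u)<0$, then by (2.3), for small $\tau\neq0$, the value of $M_{F\oplus F}$ at $(x,x)$ exceeds its common value at the two points $(x,x)\pm\tau(u,-u)$. □

When the property is required for all $q$ at once, the question of [12] has a simple answer. Part (i) below is essentially Peng's theorem and is included for completeness.

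**2.3 Theorem** Let $A$ be an $n\times n$ matrix, $n\ge2$, and let $\alpha>1$.

(i) $M(\cdot,\alpha)$ is convex for every $q$ if and only if $Q$ is positive semidefinite.

(ii) $M(\cdot,\alpha)$ is pseudoconvex for every $q$ if and only if it is quasiconvex for every $q$. This happens if and only if both of the following hold:

$$Q+g_i^Tg_i\ \text{ and }\ Q+h_i^Th_i\ \text{ are positive semidefinite},\quad i=1,\dots,n, \tag{2.4}$$

$$uQu<0\ \Longrightarrow\ (u,Au)>0\ \text{ or }\ (u,Au)<0. \tag{2.5}$$

**Proof** By choosing $x$ and $q$ we can prescribe the pair $(x,F(x))$ arbitrarily. Equivalently, we can prescribe all the values $s_i(x),t_i(x)$. Taking them all negative gives $H_x(u)=uQu$. Since $H_x(u)\ge uQu$ always holds, (i) follows from Lemma 2.1.

For (ii), write $f(\tau):=\alpha M(x+\tau u,\alpha)$ and $v:=Au$. At any point of this line where all $s_i,t_i\le0$, we have

$$f'=-\sum_{i=1}^n(s_iu_i+t_iv_i). \tag{2.6}$$

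*Necessity.* Suppose that $M(\cdot,\alpha)$ is quasiconvex for every $q$, and let $uQu<0$. If $(u,v)$ had entries of both signs, we could prescribe negative $s_i,t_i$ with $f'(0)=0$. Then $f''(0)=uQu<0$ would give a strict local maximum of $f$, which is impossible. Hence $(u,v)\ge0$, after replacing $u$ by $-u$ if necessary. Since $u$ has a positive entry, the same argument gives $(u',Au')\ge0$ for all $u'$ near $u$.

This implies that $A$ is nonsingular. Indeed, if $Au=0$ with $u\ne0$, then $uQu=-\|u\|^2<0$, and the preceding conclusion forces $A=0$. But then $Q=-I$, and $u=(1,-1,0,\dots,0)$ contradicts that conclusion.

A nonzero linear form that is nonnegative near $u$ is positive at $u$. Thus $(u,v)>0$, which proves (2.5).

Keep this $u$, fix $i$, and put all other indices in Case 4. Their contribution to $f'(0)$ is positive. Prescribe $(x_i,F_i(x))=(0,-\theta)$ with $\theta>0$. Then $s_i>0>t_i$, and index $i$ contributes $-(\alpha^2-1)\theta v_i$ to $f'(0)$. For a suitable $\theta$ we get $f'(0)=0$, so quasiconvexity requires $f''(0)=uQu+(g_iu)^2\ge0$. Prescribing $(-\theta,0)$ instead gives $uQu+(h_iu)^2\ge0$. These inequalities are trivial when $uQu\ge0$, so (2.4) holds.

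*Sufficiency.* Assume (2.4) and (2.5). It is enough to show that every $f$ is pseudoconvex. If $uQu\ge0$, then $f$ is convex. Otherwise, orient the line so that $(u,v)>0$. The values of $\tau$ at which all indices are in Case 4 form an open interval $J$, possibly empty. By (2.4), $f'$ is nondecreasing on each component of the complement of $J$.

By (2.6), $f'>0$ on $J$. The same is true at a finite right endpoint of $J$, because there $s_i,t_i\le0$ and $s_i+t_i=(1-\alpha)(x_i+F_i)<0$. Thus, as $\tau$ increases, $f'$ stays nonnegative once it is nonnegative, and stays positive once it is positive. Hence $f$ is pseudoconvex. □

**2.4 Remark** Conditions (2.4) and (2.5) can be tested in polynomial time. For (2.5), first check that $Q$ is positive semidefinite on each of the subspaces $u_i=0$ and $A_iu=0$. If so, $Q$ has at most one negative eigenvalue, as in the classical criteria for quadratic functions [5]. The set $\{u\mid uQu<0\}$ is then empty or consists of two opposite convex cones, on which none of the $2n$ linear forms vanishes. It remains to check the signs at one of its points.

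The class in (ii) is strictly larger than that in (i). Take a symmetric $2\times2$ matrix with eigenvalue $1$ on $(1,-1)$ and eigenvalue $\lambda$ on $(1,1)$. At $\lambda=\alpha-\sqrt{\alpha^2-1}$, the matrix $Q$ is positive semidefinite with kernel spanned by $(1,1)$, and the matrices in (2.4) are positive definite. For slightly smaller $\lambda$, therefore, $Q$ is indefinite while (2.4) and (2.5) hold.

For a single $q$ the situation is different already in two variables. The following example is used again in Section 4.

**2.5 Example** Let $\gamma\ge4$, $0<c\le2/\sqrt\gamma$, and

$$G(x):=(x_1,\ x_2/\gamma-cx_1).$$

This mapping is monotone, its matrix is a P-matrix, and it is strongly monotone if $c<2/\sqrt\gamma$. We claim that:

(i) $M_G(\cdot,\alpha)$ is strongly convex for $\gamma/2+2\le\alpha\le\gamma$.

(ii) If $\alpha>\gamma$ and $M_G(\cdot,\alpha)$ is convex, then $4/\gamma-c^2>1/\alpha$.

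In particular, $\gamma=4$ and $c=1$ give convexity at $\alpha=4$ and at no larger $\alpha$.

**Proof** Put $D:=2\alpha/\gamma-1-\gamma^{-2}$. For $\alpha\ge\gamma/2+2$ we have $D>3/\gamma$, and

$$\min_{u_2}\varphi_4(u_2,\ u_2/\gamma-cu_1)=-(\alpha^2-1)c^2u_1^2/D. \tag{2.7}$$

Index 1 contributes $2(\alpha-1)u_1^2$ to $H_x(u)$ if $x_1>0$, and $2\alpha(\alpha-1)u_1^2$ otherwise. If index 2 is not in Case 4, its contribution is nonnegative, and is positive when $u_1=0\ne u_2$. In that event $H_x$ is positive definite.

If index 2 is in Case 4 and $\alpha\le\gamma$, then $x_2>0$ and $G_2(x)>x_2/\alpha$ force $x_1<0$. By (2.7), $H_x$ is again positive definite, because $2\alpha D>6\alpha/\gamma\ge(\alpha+1)c^2$. This proves (i).

If $\alpha>\gamma$, both indices are in Case 4 when $x_1=1$ and $x_2$ is large. Convexity and (2.7) then give

$$c^2\le\frac{2D}{\alpha+1}=\frac4\gamma-\frac{2(1+1/\gamma)^2}{\alpha+1}<\frac4\gamma-\frac1\alpha.\qquad\square$$

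## 3. A Lower Bound for a Fixed Penalty Parameter

Call a set $U$ of vertices of a simple graph *exact* if it is nonempty and each of its vertices has exactly one neighbor outside $U$. Complements of such sets are studied in the theory of perfect domination [9]. We prove the hardness statement that we need.

**3.1 Lemma** It is NP-hard to decide whether a graph has an exact set.

**Proof** We use the NP-complete exact cover problem [11]: given nonempty subsets of a nonempty finite set $X$, decide whether some of them partition $X$.

Take one vertex for each element of $X$ and one for each subset, joined according to membership. Add two adjacent *hubs*, each joined to all element vertices. Finally, add a copy of the complete tripartite graph $K_{3,3,3}$, and join one of its vertices $z$ to both hubs and to all subset vertices.

Given an exact cover, the hubs, the element vertices and the unused subset vertices form an exact set.

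Conversely, let $U$ be exact. Suppose that at most one vertex of $K_{3,3,3}$ lies outside $U$. Take the part containing it, or any part if there is none. This part contains a vertex of $U$ other than $z$, and all neighbors of that vertex are in $U$, a contradiction. So at least two of the nine vertices lie outside $U$. Now any vertex with two neighbors outside $U$ is itself outside $U$. This applies first to a part containing neither of the two vertices, and then to the other parts. Thus all nine vertices lie outside $U$.

Consequently, if a hub or a subset vertex is in $U$, then so are all its neighbors other than $z$. If an element vertex is in $U$, then so is at least one hub. Since $U$ is nonempty, it follows that $U$ contains both hubs and all element vertices. Each element then belongs to exactly one subset whose vertex is outside $U$, so these subsets partition $X$. □

Put $r:=\sqrt{\alpha^2-1}$ and $\lambda_*:=\alpha-r=1/(\alpha+r)$. The matrix $\lambda_*I$ lies on the boundary of the ball (1.3).

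**3.2 Theorem** Fix a rational $\alpha>1$ and a number $\varepsilon_0>0$. Deciding from $(A,q)$ whether $M(\cdot,\alpha)$ is convex is coNP-complete. It is coNP-hard to distinguish instances where $M(\cdot,\alpha)$ is strongly convex from instances where it is not quasiconvex. This remains true when

$$q=0,\qquad A=\lambda I+\varepsilon L,\qquad\|A-\lambda_*I\|\le\varepsilon_0,$$

where $L$ is the Laplacian of a graph and $\lambda,\varepsilon$ are positive rationals whose numerators and denominators are bounded by a polynomial in $n$.

**Proof** The set $T$ of Lemma 2.1(c) certifies nonconvexity. It can be checked by linear programming and one semidefiniteness test, so the problem is in coNP.

Take a graph on $n\ge2$ vertices. Its Laplacian satisfies $uLu=\sum_{\text{edges }ij}(u_i-u_j)^2$ and has eigenvalues in $[0,n]$. Let $\varepsilon:=\kappa/n^4$, where $\kappa>0$ is a sufficiently small rational depending only on $\alpha$ and $\varepsilon_0$. Choose an integer multiple $\lambda$ of $\varepsilon/(2n^2)$ such that

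$$\theta:=\frac{\lambda_*-\lambda}{\varepsilon}\in\Big[1+\frac1{4n^2},\ 1+\frac3{4n^2}\Big].$$

Then $A=\lambda_*I+\varepsilon E$, where $E:=L-\theta I$ and $\|E\|\le n$. For small $\kappa$ we have $\lambda>0$, $\|A-\lambda_*I\|\le\varepsilon_0$ and $A_{ii}<1/\alpha$. Since $2\alpha\lambda_*-1-\lambda_*^2=0$ and $1-\alpha\lambda_*=r\lambda_*$,

$$Q=2r\varepsilon E-\varepsilon^2E^2,\qquad g_ju=r\lambda_*u_j-\alpha\varepsilon E_ju,\qquad h_ju=-ru_j+\varepsilon E_ju. \tag{3.1}$$

*Suppose that the graph has an exact set $U$.* Let $x_i=1$ on $U$ and $x_i=1-(1-\lambda)/\varepsilon$ elsewhere. Then $F_i(x)=1$ for $i\in U$, so all these indices are in Case 4. The indicator vector $u$ of $U$ satisfies $uLu=|U|$, and hence $uEu\le-|U|/(4n^2)$. By (2.2) and (3.1), for small $\kappa$,

$$H_x(u)\le2r\varepsilon\,uEu+(\alpha^2+1)\varepsilon^2\|Eu\|^2\le\frac{\varepsilon|U|}{n^2}\Big(-\frac r2+(\alpha^2+1)\kappa\Big)<0.$$

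Thus $M(\cdot,\alpha)$ is not convex.

*Suppose that the graph has no exact set.* Fix any $x$, and let $U$ be the set of indices in Case 4. For $i\in U$, let $d_i$ be the number of neighbors of $i$ outside $U$. If $d_i=0$, then $x$ is positive at $i$ and at all its neighbors, so $F_i(x)\le A_{ii}x_i<x_i/\alpha$. This contradicts Case 4, so $d_i\ge1$.

Each component of the subgraph induced by $U$ contains a vertex with $d_i\ge2$, since otherwise that component would be exact. For $y$ supported on $U$, put

$$Y:=yLy-\|y\|^2=\sum_{\text{edges }ij\text{ within }U}(y_i-y_j)^2+\sum_{i\in U}(d_i-1)y_i^2.$$

Join $i\in U$ by a path within $U$ to a vertex $j$ with $d_j\ge2$. The Cauchy–Schwarz inequality along this path gives $y_i^2\le nY$. Hence $Y\ge\|y\|^2/n^2$, and $yEy\ge\|y\|^2/(4n^2)$.

Write an arbitrary $u$ as $y+z$, with $y$ supported on $U$ and $z$ on its complement. Then

$$uEu\ge\frac{\|y\|^2}{4n^2}-2n\|y\|\|z\|-n\|z\|^2\ge\frac{\|y\|^2}{8n^2}-9n^4\|z\|^2.$$

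For each $j\notin U$, at least one of $(g_ju)^2$ and $(h_ju)^2$ occurs in (2.2). By (3.1) and the inequality $(a+b)^2\ge a^2/2-b^2$, each of them is at least $\frac12r^2\lambda_*^2u_j^2-\alpha^2\varepsilon^2(E_ju)^2$. Therefore

$$\begin{aligned}H_x(u)&\ge2r\varepsilon\,uEu+\tfrac12r^2\lambda_*^2\|z\|^2-(\alpha^2+1)\varepsilon^2n^2\|u\|^2\\&\ge\frac\varepsilon{n^2}\Big(\frac r4-(\alpha^2+1)\kappa\Big)\|y\|^2+\Big(\frac{r^2\lambda_*^2}2-18r\kappa-(\alpha^2+1)\kappa^2\Big)\|z\|^2.\end{aligned}$$

Both coefficients are positive for small $\kappa$, so $M(\cdot,\alpha)$ is strongly convex.

Finally, replace $F$ by $F\oplus F$, which corresponds to two disjoint copies of the graph. Lemmas 2.2 and 3.1 complete the proof. □

## 4. The Set of Convexifying Penalty Parameters

We now let $\alpha$ vary. We construct a mapping whose implicit Lagrangian has one distinguished quadratic piece for each subset $S$ of a list of integers. As $\alpha$ grows, this piece appears shortly before it becomes convex, at a value of $\alpha$ determined by the sum of $S$.

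Let $w_1,\dots,w_m$ be positive integers with total $W\ge2$. A *subset sum* is a number $w(S):=\sum_{j\in S}w_j$ with $S\subset\{1,\dots,m\}$. Let $N$ be an integer such that $Nw_j\ge2W$ for all $j$. In particular $N\ge2$. Put

$$\lambda:=\frac1{2N},\qquad\eta:=\frac\lambda{8W},\qquad\rho:=\frac{\alpha-1}{\alpha+1},$$

$$\mu(\alpha):=\frac{2(2\alpha\lambda-1-\lambda^2)}{\alpha+1}=(1+\lambda)^2\rho-(1-\lambda)^2,\qquad\sigma(\alpha):=\frac{\mu(\alpha)}\eta-2W. \tag{4.1}$$

The function $\sigma$ is increasing and linear fractional. We have $\mu(N)<0$ and $\mu(3N/2)>\lambda/2=4W\eta$. Hence $\sigma$ takes every value in $[-1,W+1]$, and

$$-1\le\sigma(\alpha)\le W+1\ \Longrightarrow\ N<\alpha<3N/2. \tag{4.2}$$

**4.1 Proposition** Let $\omega\in\{1/2,3/2\}$. From $w_1,\dots,w_m$ and $N$ one can construct in polynomial time a strongly monotone affine mapping $F$ on $R^{m+2}$ with the following properties. Whenever $\sigma=\sigma(\alpha)\in[-1,W+1]$:

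(i) If some subset sum lies in $[\sigma+\frac18,\ \sigma+\omega)$, then $M(\cdot,\alpha)$ is not convex.

(ii) If no subset sum lies in $(\sigma-\frac18,\ \sigma+\omega)$, then $M(\cdot,\alpha)$ is strongly convex.

**Proof** Put $w_{m+1}:=2W$. This auxiliary weight takes no part in subset sums. By bisection, find positive rationals $c_1,\dots,c_{m+1}$ such that

$$\sum_{j=1}^{m+1}|c_j^2-\eta w_j|\le\frac\eta{16},\qquad\text{and hence}\qquad\|c\|^2\le\Big(3W+\frac1{16}\Big)\eta\le\frac\lambda2. \tag{4.3}$$

Let $b_j:=w_j$ for $j\le m$, and let

$$b_{m+1}:=\frac{2(1-\lambda)^2}\eta+5W-2\omega>0,\qquad K:=\frac{2(1+\lambda)^2}\eta.$$

For $x=(x_0,x_1,\dots,x_{m+1})$ define

$$\begin{aligned}F_j(x)&:=x_j+c_j(1+x_0),\qquad j=1,\dots,m+1,\\F_0(x)&:=\lambda x_0+\delta\Big(K(1+x_0)-\sum_{j=1}^{m+1}\frac{b_j}{c_j}\big(x_j+F_j(x)\big)\Big).\end{aligned} \tag{4.4}$$

Here $\delta:=\eta/(1000N\|p\|_1)$, where $p\neq 0$ is the gradient of the affine function multiplying $\delta$. None of these data depends on $\alpha$. The mapping is strongly monotone, since

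$$uAu\ge\Big(\lambda-\frac{\|c\|^2}2\Big)u_0^2+\frac12\sum_{j\ge1}u_j^2-\delta\|p\|_1\|u\|^2\ge\Big(\frac{3\lambda}4-\eta\Big)\|u\|^2.$$

A *pattern* assigns one of the four cases to each index. For $S\subset\{1,\dots,m\}$, let $\pi_S$ assign Case 4 to the indices in $S\cup\{0,m+1\}$ and Case 3 to the rest.

*Step 1: The pattern $\pi_S$ occurs at some $x$ if and only if $w(S)<\sigma+\omega$.*

Let $x_0>0$. For $j\ge1$ put $d_j:=c_j(1+x_0)>0$ and $\zeta_j:=(x_j+F_j(x))/d_j$. For any given $x_0>0$, the $\zeta_j$ can be prescribed freely through the $x_j$. Direct substitution gives

$$s_j=-\tfrac12(\alpha+1)d_j(1+\rho\zeta_j),\qquad t_j=\tfrac12(\alpha+1)d_j(1-\rho\zeta_j).$$

So index $j$ is in Case 4 if $\rho\zeta_j>1$, in Case 3 if $-1<\rho\zeta_j\le1$, and in Case 1 otherwise. Moreover,

$$F_0(x)=\lambda x_0+\delta(1+x_0)Z,\qquad Z:=K-\sum_{j\ge1}b_j\zeta_j.$$

If $\pi_S$ occurs at $x$, then $x_0>0$ and $F_0(x)>x_0/\alpha>\lambda x_0$, by (4.2). Thus $Z>0$, and therefore

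$$K\rho>b_{m+1}+w(S)-\big(W-w(S)\big). \tag{4.5}$$

By (4.1) and the choice of $K$ and $b_{m+1}$, inequality (4.5) is the same as $w(S)<\sigma+\omega$.

Conversely, assume (4.5). Take $\rho\zeta_j$ slightly above $1$ for $j\in S\cup\{m+1\}$ and slightly above $-1$ for the other $j\ge1$, so that $Z>0$. Increase $\zeta_{m+1}$, if necessary, until $0<\delta Z<1-\lambda$. Then $x_0:=\delta Z/(1-\lambda-\delta Z)$ gives $F_0(x)=x_0>0$. Index 0 is in Case 4, and $\pi_S$ occurs.

*Step 2: The quadratic forms with $\delta$ replaced by zero.*

Let $\pi$ be the pattern of (4.4) at a point $x$. Let $\hat H$ be the form obtained from $\frac2{\alpha+1}\sum_i\varphi_{\pi(i)}(u_i,A_iu)$ by replacing $A_0u=\lambda u_0+\delta pu$ with $\lambda u_0$. An index $j\ge1$ contributes to $\hat H(u)$ as follows:

$$\begin{array}{ll}\text{Case 1:}&4\alpha\rho\,(u_j+\frac12c_ju_0)^2+\alpha c_j^2u_0^2,\\ \text{Case 2:}&2(\alpha-1)(u_j+c_ju_0)^2,\\ \text{Case 3:}&2(\alpha-1)u_j^2,\\ \text{Case 4:}&4\rho\,(u_j+\frac12c_ju_0)^2-c_j^2u_0^2.\end{array}$$

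Index 0 always contributes at least $\mu u_0^2$, with equality in Case 4. In the other cases it contributes at least $2(\alpha-1)\lambda^2u_0^2\ge4W\eta u_0^2$. Since $\alpha>2$, we obtain

$$\hat H(u)=\Delta u_0^2+\sum_{j\ge1}\beta_j(u_j+\theta_jc_ju_0)^2,\qquad\beta_j\ge1,\quad0\le\theta_j\le1. \tag{4.6}$$

We estimate $\Delta$ using (4.3), $W\ge2$ and $\mu\ge(2W-1)\eta$.

- If index 0 is not in Case 4, then $\Delta\ge4W\eta-\|c\|^2\ge\eta/16$.
- If index $m+1$ is not in Case 4, then $\Delta\ge\mu-(W+\frac1{16})\eta\ge\eta/16$.
- If some $j\in\{1,\dots,m\}$ is in Case 1, then $\alpha c_j^2\ge\frac{15}{16}N\eta w_j\ge\frac{15}8W\eta$. Hence $\Delta\ge\mu+\alpha c_j^2-\|c\|^2\ge(\frac78W-\frac{17}{16})\eta\ge\eta/16$.

If none of these applies, then $x_0>0$, so by Step 1 no index is in Case 2. Thus $\pi=\pi_S$ for some $S$, and

$$\big|\Delta-\eta\,(\sigma-w(S))\big|\le\eta/16. \tag{4.7}$$

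*Step 3: Restoring $\delta$.*

Put $u':=(u_0,(u_j+\theta_jc_ju_0)_{j\ge1})$. Since $\|c\|\le1$, we have $\|u\|\le2\|u'\|$. If $\Delta\ge\eta/16$, then (4.6) gives $\hat H(u)\ge\eta\|u\|^2/64$ for all $u$. If $\Delta\le-\eta/16$, then the vector $u$ with $u'=(1,0,\dots,0)$ satisfies $\hat H(u)\le-\eta\|u\|^2/64$.

In each of the four cases,

$$|\varphi_l(a,b+\xi)-\varphi_l(a,b)|\le\alpha^2(2|b||\xi|+\xi^2)+2\alpha|a||\xi|.$$

Apply this with $a=u_0$, $b=\lambda u_0$ and $\xi=\delta pu$. Since $\delta\|p\|_1\le1$ and $\alpha<3N/2$, we get for $u\ne0$

$$\Big|\frac2{\alpha+1}H_x(u)-\hat H(u)\Big|\le10\alpha\delta\|p\|_1\|u\|^2\le\frac{15\eta}{1000}\|u\|^2<\frac\eta{64}\|u\|^2.$$

Hence $H_x$ is positive definite if $\Delta\ge\eta/16$, and takes a negative value if $\Delta\le-\eta/16$.

Under the hypothesis of (i), Step 1 and (4.7) show that some $\pi_S$ occurs with $\Delta\le-\eta/16$. Under the hypothesis of (ii), every $\pi_S$ that occurs has $w(S)\le\sigma-\frac18$, so every pattern that occurs has $\Delta\ge\eta/16$. Lemma 2.1 now gives both assertions. □

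Our first main result follows.

**4.2 Alternation Theorem** For each $n\ge3$ there are a strongly monotone affine mapping $F$ on $R^n$ and numbers

$$2n-2<\alpha_0<\alpha_1<\dots<\alpha_{2^{n-1}}<3n-3$$

such that $M(\cdot,\alpha_i)$ is strongly convex for even $i$ and is not convex for odd $i$. In particular, $C(F)$ has at least $2^{n-2}+1$ connected components. For $F\oplus F$, the parameters that give pseudoconvexity, and those that give quasiconvexity, form this same set $C(F)$.

**Proof** Apply Proposition 4.1 with $m=n-2$, $w_j=2^m+2^{j-1}$ and $\omega=1/2$. Since $W<(m+1)2^m$, we may take $N=2m+2=2n-2$. The $2^m$ subset sums are distinct integers in $[0,W]$.

For each subset sum $k$, part (i) gives nonconvexity at $\sigma=k-\frac14$, and part (ii) gives strong convexity at $\sigma=k+\frac14$. Part (ii) also gives strong convexity at $\sigma=-\frac34$. These $2^{m+1}+1$ values alternate as required, and (4.2) locates the corresponding $\alpha$. The last assertion follows from Lemma 2.2. □

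The exponential order in this theorem cannot be exceeded.

**4.3 Proposition** For every affine mapping $F$ on $R^n$, the set $C(F)$ has at most $2^{O(n)}$ connected components. For rational data, deciding whether $C(F)\ne\emptyset$ belongs to $\Sigma_2^p$.

**Proof** The members of a set $T$ of switching functions are negative at a common point if and only if the system

$$\nabla\ell\,x+\ell(0)\tau\le-1\quad(\ell\in T),\qquad-\tau\le-1$$

is solvable in $z=(x,\tau)$. Write it as $Bz\le-e$, where the entries of $B$ are affine in $\alpha$.

If this system is solvable, it has a basic solution. Such a solution is obtained by choosing a nonsingular square submatrix of $B$, setting the variables outside it to zero, and solving its rows as equations. By Cramer's rule, the signs of minors of $(B,e)$ determine whether a given choice yields a solution. Likewise, the signs of its principal minors determine whether the matrix in Lemma 2.1(c) is positive semidefinite.

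Membership of $\alpha$ in $C(F)$ is therefore determined by the signs of $2^{O(n)}$ polynomials in $\alpha$, each of degree at most $2n$. It can change only at a root of one of them that is not identically zero. This proves the first claim.

Pointwise limits of convex functions are convex, so $C(F)$ is closed in $(1,\infty)$. If it is nonempty, it therefore contains the number 2 or one of these roots. For rational data, each of the polynomials can be computed in polynomial time by interpolation. A real root of a rational polynomial has an isolating interval of polynomial size, and the sign of another rational polynomial at that root can be found in polynomial time [2].

Thus $C(F)\ne\emptyset$ if and only if there exists such a description of a number $\alpha>1$ for which every choice of $T$, of a square submatrix of $B$ and of a principal minor fails to certify Lemma 2.1(c). This is a $\Sigma_2^p$ predicate. □

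For the matching lower bound we use a theorem of Eggermont and Woeginger [7] (see also [4]). It states that the following *subset sum interval* problem is $\Sigma_2^p$-complete: given positive integers $w_1,\dots,w_m$ and $k_-\le k_+$, all in binary, decide whether some integer in $[k_-,k_+]$ is not a subset sum.

**4.4 Completeness Theorem**

(i) Deciding whether $C(F)\ne\emptyset$ for $F(x)=Ax+q$ is $\Sigma_2^p$-complete, even when $F$ is monotone and $A$ is a P-matrix.

(ii) Fix a positive integer $d$. For strongly monotone affine $F$ on $R^n$, it is $\Sigma_2^p$-hard to compute a number between $\inf C(F)$ and $2^{n^d}\inf C(F)$.

Both hardness statements remain true if convexity in (1.4) is replaced by pseudoconvexity or by quasiconvexity.

**Proof** Membership in (i) is Proposition 4.3. Take an instance of subset sum interval. We may assume that $W\ge2$ and $k_+\le W$, since the other instances are trivial. Let $F$ be the mapping of Proposition 4.1 with $N=4W\ge8$ and $\omega=3/2$. We add two small blocks that exclude the irrelevant values of $\alpha$.

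By bisection, find in polynomial time a rational $\nu\in(0,1)$ and a number $\gamma$ that is the square of a rational, such that $\underline\alpha:=(\nu+1/\nu)/2$ and $\gamma$ satisfy

$$k_--\tfrac78\le\sigma(\underline\alpha)<k_--\tfrac34,\qquad k_+-\tfrac34\le\sigma(\gamma)\le k_+-\tfrac12. \tag{4.8}$$

By (4.2), both $\underline\alpha$ and $\gamma$ lie in $(N,3N/2)$.

The first block is the scalar mapping $G^0(x):=\nu x+1$. Its form $H_x$ is positive definite in Cases 1, 2 and 3. Case 4 occurs at $x=1/(1-\nu)$, with $H_x(u)=(2\alpha\nu-1-\nu^2)u^2$. Hence $M_{G^0}(\cdot,\alpha)$ is nonconvex for $\alpha<\underline\alpha$ and strongly convex for $\alpha>\underline\alpha$.

The second block is the mapping $G$ of Example 2.5, with this $\gamma$ and with $c$ to be chosen. Since $\gamma/2+2\le3N/4+2\le N$, the function $M_G(\cdot,\alpha)$ is strongly convex for $N\le\alpha\le\gamma$.

Let $\tilde F$ be the direct sum of two copies of $F\oplus G^0\oplus G$, so that $n=2(m+5)$. By Lemma 2.2, convexity, pseudoconvexity and quasiconvexity of $M_{\tilde F}(\cdot,\alpha)$ are equivalent.

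Suppose that some integer $k\in[k_-,k_+]$ is not a subset sum. Choose $\alpha$ with $\sigma(\alpha)=k-\frac34$. By (4.8), $\underline\alpha<\alpha\le\gamma$. The only integer in $(\sigma-\frac18,\sigma+\frac32)$ is $k$, so Proposition 4.1(ii) applies. Hence $C(\tilde F)$ contains a number smaller than $3N/2$.

Suppose instead that every integer in $[k_-,k_+]$ is a subset sum. For $\alpha\in[\underline\alpha,\gamma]$, the integer $\lceil\sigma+\frac18\rceil$ lies in $[k_-,k_+]$ by (4.8), and it also lies in $[\sigma+\frac18,\sigma+\frac32)$. By Proposition 4.1(i), $\alpha\notin C(F)$. The block $G^0$ excludes all $\alpha<\underline\alpha$. Together with Example 2.5(ii), this gives

$$\alpha\in C(\tilde F)\ \Longrightarrow\ \alpha>\gamma\ \text{ and }\ 4/\gamma-c^2>1/\alpha. \tag{4.9}$$

For (i), take the rational number $c=2/\sqrt\gamma$. Then $\tilde F$ is monotone and its matrix is a P-matrix. In the second alternative, (4.9) gives $C(\tilde F)=\emptyset$.

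For (ii), put $\Gamma:=2N\cdot2^{n^d}$ and find by bisection a rational $c>0$ with $0<4/\gamma-c^2\le1/\Gamma$. Then $\tilde F$ is strongly monotone, so $C(\tilde F)$ is nonempty by (1.3). Its infimum is less than $3N/2$ in the first alternative, and by (4.9) it is at least $\Gamma$ in the second. An approximation within the factor $2^{n^d}$ distinguishes the two. □

## 5. Concluding Remarks

For affine mappings, the answer to the convexity question of Mangasarian and Solodov depends on how it is posed. If convexity or pseudoconvexity is required for every $q$, there are explicit necessary and sufficient conditions that can be tested in polynomial time. For an individual problem, no such test exists unless P = NP, even for symmetric positive definite matrices arbitrarily close to the ball (1.3). Below Peng's threshold, convexity can come and go exponentially often. For merely monotone problems, even the existence of a convexifying parameter is $\Sigma_2^p$-complete.

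These results concern the shape of the reformulation. They do not make the underlying monotone problems hard to solve, and under strong monotonicity (1.3) still supplies some convexifying parameter. We leave two questions open.

**5.1 Question:** Theorem 4.4, unlike Theorem 3.2, uses data with exponentially large numerators and denominators. Does part (i) of that theorem remain true when these are polynomially bounded?

**5.2 Question:** For pseudoconvexity and quasiconvexity of an individual problem, only hardness has been proved here. Do the problems for a fixed parameter belong to coNP, and do those for a free parameter belong to $\Sigma_2^p$?
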